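# Noiseless Low Rank Representation via the Sparse-Promoting Quasi-Rank Function: A Proof by Projection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives a short proof of the main theorem of Li *et al.* (IEEE Access, 2022) on subspace segmentation with clean data. Let $Y$ have rank $k$, and let $p$ be continuous, nondecreasing and concave on $[0,\infty)$ with $p(0)=0$. We show that the orthogonal projector onto the row space of $Y$ minimizes $\sum_i p(\sigma_i(C))$ subject to $Y=YC$, with optimal value $kp(1)$. It is the only minimizer if $p(2)>p(1)$, it has the lowest feasible rank, and it is block-diagonal if the data come from independent subspaces. Optimality and uniqueness both follow from one chain of two elementary inequalities, with no sparse recovery lemma, block norm inequality or min-max theorem. The original statement gives the value as $k$ and puts no condition on uniqueness. We show that both points need correction, and we find all minimizers when $p(2)=p(1)$.

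**INDEX TERMS** Low rank representation, orthogonal projection, shape interaction matrix, sparse-promoting quasi-rank function, subspace segmentation.

## I. INTRODUCTION

Face images, motion trajectories and many other high dimensional data lie near a union of low dimensional subspaces. Subspace segmentation asks which points share a subspace. Spectral methods answer this with an affinity matrix, often obtained by writing the data matrix as $Y=YC$ and selecting a sparse [5] or low rank [7], [8] coefficient matrix $C$.

In low rank representation (LRR), the rank of $C$ is usually replaced with the nuclear norm. For clean data, the minimizer is then the shape interaction matrix of Costeira and Kanade [3], which is the orthogonal projector onto the row space of $Y$ [11]. Nonconvex substitutes for the rank are also in use [13]. Li *et al.* [6, Theorem 2 and Corollary 1] justified a whole class of them by stating that the same matrix is optimal whenever a sparse-promoting function $p$ is summed over the singular values. How little is needed to prove this?

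Our answer rests on one observation. If $Y=YC$, then $q$ and $Cq$ have the same projection onto the row space of $Y$, so this projection is no longer than either vector. Letting $q$ run through the right singular vectors of $C$ and summing gives the sharp lower bound. The case of equality gives uniqueness.

We keep the full class of functions in [6], but its statement cannot be proved word for word, for two reasons.

1. The optimal value is $kp(1)$, where $k=\operatorname{rank}(Y)$. This is the value $k$ of [6] under the normalization $p(1)=1$.
2. If $p$ is constant on $[1,\infty)$ and $k$ is positive and less than the number of data points, the minimizer is not unique. We prove uniqueness for every other $p$, including all strictly concave ones and $p(t)=|t|$.

Section II discusses earlier proofs, and Section III gives the definitions and a scalar lemma. Section IV contains the complete proof of the main theorem and of the block-diagonal property. Section V treats the functions for which uniqueness can fail, Section VI gives two examples, and Section VII concludes.

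## II. RELATED WORK

This section describes the earlier arguments and what we take from them. Throughout, $\Pi$ is the orthogonal projector onto the row space of $Y$. No result quoted here is used in our proofs.

### A. LOW RANK REPRESENTATION VIA NORMS

Wei and Lin [11, Theorem 3.1] proved that $\Pi$ is the unique solution to

$$\min_C \|C\|_* \quad s.t. \quad Y=YC. \tag{II.1}$$

Liu *et al.* [7], [9] allowed a general dictionary. The lower bounds in [9] and [11] come from nuclear norm inequalities for block matrices. Yu and Schuurmans [12] extended the optimality of $\Pi$ to all unitarily invariant norms and to the rank.

The argument of Wei and Lin is the closest to ours. They write the constraint in the singular bases of $C$. After showing that a minimizer has rank $k$, they compare the lengths of two vectors to bound its smallest nonzero singular value [11, Eqs. (5) and (9)]. We make such a comparison for every singular vector of every feasible matrix, and then nothing has to be known about the rank beforehand.

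### B. LOW RANK REPRESENTATION VIA QUASI-RANK FUNCTIONS

The argument in [6] passes to a sparse recovery problem for the vector of singular values. It invokes a lemma on the supports of the solutions of that problem, stated for strictly concave $p$ and for $p(t)=|t|$, to conclude that a minimizer has rank $k$. It then compares the singular value decompositions (SVDs) of $Y$ and $C$ block by block. We need none of these steps.

### C. COMPARISON OF SINGULAR VALUES

The shortest other route that we know, which we regard as folklore, uses the Courant–Fischer min-max theorem [1, Ch. III]. That theorem gives $\sigma_i(C)\ge\sigma_i(\Pi C)=\sigma_i(\Pi)$ for feasible $C$, and hence optimality. When $p(2)>p(1)$, one next determines the singular values of a minimizer and obtains uniqueness from $\|C\|_F^2=k+\|C-\Pi\|_F^2$.

This route bounds each singular value separately, which is more than the theorem requires, and its brevity depends on quoting the min-max theorem. We replace that theorem with the scalar inequality $p(t)\ge p(1)t^2$ on $[0,1]$, and uniqueness needs no further matrix identity.

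The ingredients of our proof are classical. The first inequality in (IV.3) below is the minimum length property of the pseudoinverse solution [10]; see also [4]. The second is the special case, for a projector, of the Jensen-type comparison between column norms and singular values; see [2, Sec. 8.5]. Our contribution is to combine them in the right singular basis of $C$.

## III. THE SPARSE-PROMOTING FUNCTION

We use the definitions of [6]. The symbol $\|\cdot\|$ denotes the Euclidean norm.

*Definition 1:* A *sparse-promoting function* is an even continuous function $p:\mathbb R\to\mathbb R$ that vanishes at $0$ and is nondecreasing and concave on $(0,\infty)$. By continuity, it has the last two properties on $[0,\infty)$.

*Definition 2:* The associated *quasi-rank function* of $C\in\mathbb R^{N\times N}$ is $\mathcal P(C)=\sum_{i=1}^N p(\sigma_i(C))$, where $\sigma_i(C)$ are the singular values of $C$.

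*Lemma 1:* Let $p$ be a sparse-promoting function.

(1) If $0\le t\le 1$, then $p(t)\ge p(1)t\ge p(1)t^2$.

(2) If $0\le a<b$ and $p(a)=p(b)$, then $p$ is constant on $[a,\infty)$.

*Proof:* (1) Concavity gives $p(t)\ge tp(1)+(1-t)p(0)=tp(1)$, and $p(1)\ge0$.

(2) The chord over $[a,b]$ has slope zero, so concavity gives $p(t)\le p(b)$ for $t\ge b$. Monotonicity gives the rest. □

*Remark 1:* By Lemma 1(2), the condition $p(2)>p(1)$ says exactly that $p$ is not constant on $[1,\infty)$. It holds for every strictly concave sparse-promoting function and for $p(t)=|t|$.

## IV. SUBSPACE SEGMENTATION WITH UNCORRUPTED DATA

In this section we prove the main theorem. For a data matrix $Y\in\mathbb R^{m\times N}$, the problem is

$$\min_{C\in\mathbb R^{N\times N}}\mathcal P(C)\quad s.t.\quad Y=YC. \tag{IV.1}$$

Let $k=\operatorname{rank}(Y)$, and let $Y=U_1\Sigma_1V_1^\top$ be the rank $k$ SVD. Then $\Pi=V_1V_1^\top$ is the orthogonal projector onto the row space of $Y$, and $\ker\Pi=\ker Y$.

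*Theorem 1:* Let $p$ be any sparse-promoting function.

(1) The matrix $\Pi=V_1V_1^\top$ is an optimal solution to (IV.1), and the optimal value is $kp(1)$. No feasible matrix has lower rank than $\Pi$.

(2) If $p(2)>p(1)$, then $\Pi$ is the only optimal solution.

*Proof:* (1) Since $\ker\Pi=\ker Y$, the constraint $Y(I-C)=0$ is equivalent to

$$\Pi C=\Pi. \tag{IV.2}$$

Thus $\Pi$ is feasible and every feasible matrix has rank at least $k$. Also $\mathcal P(\Pi)=kp(1)$, because $\Pi$ has $k$ singular values equal to $1$ and the others are zero.

Let $C$ be feasible, and let $q_1,\dots,q_N$ be an orthonormal basis of right singular vectors of $C$, so that $\|Cq_i\|=\sigma_i(C)$. By (IV.2), $\Pi q_i$ is the orthogonal projection of both $Cq_i$ and $q_i$. Hence $\|\Pi q_i\|\le\|Cq_i\|$ and $\|\Pi q_i\|\le1$. Monotonicity and Lemma 1(1) give

$$\mathcal P(C)=\sum_{i=1}^N p(\|Cq_i\|)\ \ge\ \sum_{i=1}^N p(\|\Pi q_i\|)\ \ge\ p(1)\sum_{i=1}^N\|\Pi q_i\|^2=kp(1), \tag{IV.3}$$

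where the last sum is $\sum_i q_i^\top\Pi q_i=\operatorname{tr}\Pi=k$.

(2) If $C$ is optimal, (IV.3) forces $p(\|Cq_i\|)=p(\|\Pi q_i\|)$ for every $i$. If $\|\Pi q_i\|<\|Cq_i\|$ for some $i$, Lemma 1(2) with $a=\|\Pi q_i\|\le1$ would give $p(2)=p(1)$. So each $Cq_i$ has the same length as its orthogonal projection $\Pi q_i$, and therefore equals it. Hence $C=\Pi$. □

The block-diagonal property of $\Pi$ is due to Costeira and Kanade [3]. We include a proof to keep the paper self-contained.

*Corollary 1:* Let $S_1,\dots,S_n$ be independent subspaces, meaning that their sum is direct. Suppose that $\{1,\dots,N\}$ is partitioned into sets $J_1,\dots,J_n$ such that the columns of $Y$ indexed by $J_l$ lie in $S_l$. Then the optimal solution $\Pi$ is block-diagonal: $\Pi_{ij}=0$ unless $i$ and $j$ belong to the same $J_l$.

*Proof:* Let $D_l$ be the diagonal matrix with ones at the positions in $J_l$ and zeros elsewhere. If $Yx=0$, the vectors $YD_lx\in S_l$ sum to zero, so each of them is zero. Thus $D_l$ preserves $\ker Y$, that is, $\Pi D_l(I-\Pi)=0$. Then $\Pi D_l=\Pi D_l\Pi$ is symmetric, so $\Pi D_l=D_l\Pi$. For $j\in J_l$ and $i\notin J_l$, the $(i,j)$ entry of this identity reads $\Pi_{ij}=0$. □

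## V. SUBSPACE SEGMENTATION WHEN THE PENALTY IS CONSTANT BEYOND ONE

This section shows that the condition in Theorem 1(2) cannot be weakened when $0<k<N$. If $p(1)=0$, then $p\equiv0$ by Lemma 1(2), and every feasible matrix is optimal. One case remains.

*Theorem 2:* Let $p$ be a sparse-promoting function with $p(2)=p(1)>0$. Then the optimal solutions to (IV.1) are exactly the feasible matrices of rank $k$. There is more than one if and only if $0<k<N$.

*Proof:* By Lemma 1(2), $p\le p(1)$ everywhere. A feasible $C$ of rank $k$ therefore has $\mathcal P(C)\le kp(1)$ and is optimal.

Conversely, let $C$ be optimal, and put $t_i=\|\Pi q_i\|$. Equality in (IV.3) and Lemma 1(1) give

$$p(\sigma_i(C))=p(1)t_i=p(1)t_i^2, \tag{V.1}$$

so $t_i\in\{0,1\}$. Since $\sum_i t_i^2=k$, exactly $N-k$ of the $t_i$ vanish. For these indices $p(\sigma_i(C))=0$, and so $\sigma_i(C)=0$, since otherwise Lemma 1(2) would give $p\equiv0$. Hence $\operatorname{rank}(C)\le k$, and equality holds by feasibility.

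If $k=0$, the only matrix of rank $k$ is $0$. If $k=N$, the only feasible matrix is $I$. If $0<k<N$, choose nonzero vectors $x$ and $y$ with $Yx=0$ and $\Pi y=y$. Then

$$\Pi+xy^\top=(I+xy^\top)\Pi \tag{V.2}$$

is feasible, has rank $k$ and differs from $\Pi$. □

*Remark 2:* By Theorems 1 and 2, every optimal solution has the lowest feasible rank unless $p\equiv0$.

## VI. EXAMPLES

The following examples show that both corrections concern functions listed in [6].

### A. THE FRACTION FUNCTION

The experiments in [6] use $p(t)=a|t|/(1+a|t|)$ with $a>0$. Here $p(2)>p(1)$, so $\Pi$ is the unique minimizer. The optimal value is $ka/(1+a)$, which is less than $k$ whenever $Y\ne0$.

### B. A MINIMIZER THAT IS NOT BLOCK-DIAGONAL

Let $p(t)=2|t|-t^2$ for $|t|\le1$ and $p(t)=1$ for $|t|>1$. This function appears in [6, Table 1], with the parameter set to $1$. For $s\in\mathbb R$, take

$$Y=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad C_s=\begin{pmatrix}1/2&1/2&s\\1/2&1/2&-s\\0&0&1\end{pmatrix}. \tag{VI.1}$$

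The columns of $Y$ come from two independent lines, with $J_1=\{1,2\}$ and $J_2=\{3\}$. Each $C_s$ is feasible and has singular values $\sqrt{1+2s^2}$, $1$ and $0$. Hence $\mathcal P(C_s)=2=kp(1)$, and every $C_s$ is optimal. Only $C_0=\Pi$ is block-diagonal.

## VII. CONCLUSION

For clean data and any sparse-promoting function $p$, the shape interaction matrix solves the low rank representation problem with optimal value $kp(1)$, and it is block-diagonal for independent subspaces. The optimality proof uses only the SVD, the fact that orthogonal projection does not increase length, and the trace of a projector. The same chain of inequalities gives uniqueness when $p(2)>p(1)$, and this condition is necessary when $0<k<N$.

## REFERENCES

[1] R. Bhatia, *Matrix Analysis*. New York, NY, USA: Springer, 1997.

[2] J.-C. Bourin, "A journey into matrix analysis," 2023, arXiv:2307.03064.

[3] J. P. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *Int. J. Comput. Vis.*, vol. 29, no. 3, pp. 159–179, 1998.

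[4] I. Dokmanić and R. Gribonval, "Beyond Moore-Penrose Part I: Generalized inverses that minimize matrix norms," 2017, arXiv:1706.08349.

[5] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, no. 11, pp. 2765–2781, 2013.

[6] H. Li, Y. Wang, Q. Zhang, Z. Xing, S. Lin, and J. Peng, "Subspace segmentation by low rank representation via the sparse-prompting quasi-rank function," *IEEE Access*, vol. 10, 2022, doi: 10.1109/ACCESS.2022.3175199.

[7] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, no. 1, pp. 171–184, 2013.

[8] G. Liu, Z. Lin, and Y. Yu, "Robust subspace segmentation by low-rank representation," in *Proc. 27th Int. Conf. Mach. Learn.*, 2010, pp. 663–670.

[9] G. Liu, J. Sun, and S. Yan, "Closed-form solutions to a category of nuclear norm minimization problems," 2010, arXiv:1011.4829.

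[10] R. Penrose, "On best approximate solutions of linear matrix equations," *Proc. Cambridge Philos. Soc.*, vol. 52, no. 1, pp. 17–19, 1956.

[11] S. Wei and Z. Lin, "Analysis and improvement of low rank representation for subspace segmentation," Microsoft Research, Tech. Rep. MSR-TR-2010-177, 2010, arXiv:1107.1561.

[12] Y.-L. Yu and D. Schuurmans, "Rank/norm regularization with closed-form solutions: Application to subspace clustering," in *Proc. 27th Conf. Uncertainty Artif. Intell.*, 2011, arXiv:1202.3772.

[13] H. Zhang, J. Yang, F. Shang, C. Gong, and Z. Zhang, "LRR for subspace segmentation via tractable Schatten-$p$ norm minimization and factorization," *IEEE Trans. Cybern.*, vol. 49, no. 5, pp. 1722–1734, 2019.
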